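# The metric entropy of efficient frontiers in multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinkelbach's approach describes the efficient frontier of a multiobjective fractional problem by infinitely many convex problems. We determine how much information this frontier contains. Consider all problems with $m\ge2$ convex–concave ratios taking values in $[0,1]$, whose denominators differ from each other by a factor of at most $\kappa\ge3$. For small $\varepsilon$, the $\varepsilon$-entropy of their frontiers in the Hausdorff distance has the exact order
$$\Big(\frac{\min\{\ln\kappa,\,1/\varepsilon\}}{\varepsilon}\Big)^{(m-1)/2},$$
with constants depending only on $m$. For fixed $\kappa$ this is Bronshtein's order for convex sets, although the frontiers need not be convex. We deduce the minimax rate for estimating the attainable set from sampled ratios alone, when $\kappa$ is known and the sampling density is bounded from below.

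We also compare these problems with generalized fractional ones. For two objectives and fixed $\kappa$, let one objective be a maximum of $k\ge2$ ratios. Then the entropy exponent lies strictly between the convex value $1/2$ and the value $1$ of arbitrary frontiers, and it tends to $1$ as $k\to\infty$.

## 1 Introduction

Boţ, Chares and Wanka ([5], [6]) studied the simultaneous minimization of $m$ quotients of a convex and a concave function. Following Dinkelbach ([9]), they attached to this problem $(P)$ a family of convex multiobjective problems $(P_\mu)$, $\mu\in\mathbb R^m_+$. In [6] they showed that, under a constraint qualification, four duals of $(P_\mu)$ have the same maximal values. These results concern one parameter at a time, and the parameter that detects an efficient point of $(P)$ is the objective value of that point. The whole frontier of $(P)$ therefore involves a continuum of convex problems.

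Our purpose is to decide whether this frontier is really a more complicated object than the frontier of one convex problem. We measure this by the metric entropy, which is, up to a constant factor, the number of bits needed to specify a frontier with accuracy $\varepsilon$.

For convex subsets of a ball in $\mathbb R^m$ the entropy has order $\varepsilon^{-(m-1)/2}$. Dudley ([10]) proved this up to a logarithm and Bronshtein ([7]) proved it exactly. The same exponent governs approximation algorithms in convex vector optimization ([2]). For arbitrary frontiers the order is $\varepsilon^{-(m-1)}$ ([13]), which is also the size of the approximate Pareto sets of Papadimitriou and Yannakakis ([20]). We know of no better published entropy bound for fractional problems. Applying Bronshtein's theorem to the numerators and denominators does not help: after normalization they fill a convex set of dimension $2m-1$, which gives $\varepsilon^{-(m-1)}$ again.

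We assume that the ratios lie in $[0,1]$ and that the denominators differ from each other by a factor of at most $\kappa\ge3$. No smoothness, constraint qualification or bound on the number of variables is required. We prove the following.

- For small $\varepsilon$ the entropy has order $(\min\{\ln\kappa,1/\varepsilon\}/\varepsilon)^{(m-1)/2}$, uniformly in $\kappa$ (Theorem 3.2).
- Suppose that $\kappa$ is known and that $N$ attainable vectors of ratios are sampled with a density bounded from below. The minimax error, in volume, for estimating the attainable set has order $\min\{N^{-1/m},(\ln\kappa)^{(m-1)/(m+1)}N^{-2/(m+1)}\}$ (Theorem 3.3).
- The convex exponent is lost for generalized fractional objectives in the sense of [8]. For two objectives and fixed $\kappa$, this happens as soon as one objective is a maximum of two ratios (Theorems 4.1 and 4.2). We do not determine the exact exponent in this case.

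The second statement concerns a known difficulty in efficiency analysis, where ratio data destroy the convexity of the attainable set ([19]). Korostelev, Simar and Tsybakov obtained the rate $N^{-1/m}$ for monotone boundaries ([14]) and $N^{-2/(m+1)}$ for convex ones ([15]). For fixed $\kappa$ the convex rate thus remains attainable, even if numerators and denominators are never observed.

For the upper entropy bound we parametrize approximate solutions of the scalarized problems $(P_\mu)$ by $m-1$ parameters, in the spirit of Minty ([18]) and Dudley ([10]). Neighbouring parameters turn out to have affinely comparable sets of approximate solutions, much like neighbouring Macbeath regions of a convex body (see [3]). Each new solution can therefore be described by a bounded number of bits.

Section 2 contains the definitions and the classical facts we use. In Section 3 we determine the entropy and the minimax rate. Section 4 treats generalized fractional problems.

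## 2 Preliminaries

Throughout, $m\ge2$, $\kappa\ge3$ and $\beta=\ln\kappa>1$. The relation $\leqq$, as well as products, quotients, minima and exponentials of vectors, are meant componentwise. We write $\mathbf 1=(1,\dots,1)^T$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. By $c_m$ and $C_m$ we denote positive constants that depend only on $m$ and may change from line to line.

The primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \Phi(x)=\Big(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\Big)^T .$$
Here $\mathcal A\subseteq\mathbb R^n$ is non-empty and convex, the functions $f_i:\mathcal A\to\mathbb R$ are convex, and the functions $h_i:\mathcal A\to(0,\infty)$ are concave. For $\mu\in\mathbb R^m_+$ the intermediate problem is
$$(P_\mu)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \big(f(x)-\mu h(x)\big).$$
It has an objective value $\leqq0$ exactly when $\mu\in\Phi(\mathcal A)+\mathbb R^m_+$.

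**Definition 2.1.** The problem $(P)$ is *$\kappa$-admissible* if $0\le f_i\le h_i$ and $h_i\le\kappa h_j$ on $\mathcal A$ for all $i,j$. Its *upper image* is $U=\operatorname{cl}(\Phi(\mathcal A)+\mathbb R^m_+)$, and its *efficient frontier* is the boundary of $U$. We denote by $\mathcal F_{m,\kappa}$ the family of upper images of all $\kappa$-admissible problems, with $n$ arbitrary.

The family $\mathcal F_{m,\kappa}$ is contained in the family $\mathcal M_m$ of all sets $\operatorname{cl}(T+\mathbb R^m_+)$ with $\emptyset\ne T\subseteq[0,1]^m$. On $\mathcal M_m$ the Hausdorff distance for the maximum norm is
$$\operatorname{dist}(U,U')=\min\{\varepsilon\ge0:\ U+\varepsilon\mathbf 1\subseteq U',\ U'+\varepsilon\mathbf 1\subseteq U\}.$$

**Definition 2.2.** The *entropy* $\mathcal H(\varepsilon,\mathcal F)$ of a family $\mathcal F\subseteq\mathcal M_m$ is the natural logarithm of the least number of subfamilies of diameter at most $\varepsilon$ that cover $\mathcal F$.

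Convex problems with values in $[0,1]^m$ are admissible, with $h=\mathbf 1$. Fractional problems also produce non-convex upper images.

**Example 2.1.** Let $\mathcal A=[0,1]$ and $\Phi(x)=\big(\frac{2x}{1+x},\frac{2-2x}{2-x}\big)^T$. This problem is admissible, and its upper image contains $(0,1)^T$ and $(1,0)^T$. It does not contain their midpoint, since $\Phi_1(x)\le\frac12$ means $x\le\frac13$ and $\Phi_2(x)\le\frac12$ means $x\ge\frac23$.

For $U\in\mathcal M_m$ and $x\in[-1,1]^{m-1}$ put $\varphi_U(x)=\min\{r:(x,0)+r\mathbf 1\in U\}$.

**Lemma 2.1.** *The function $\varphi_U$ takes values in $[0,2]$ and is $1$-Lipschitz for $\|\cdot\|$. Moreover $\operatorname{dist}(U,U')\le\sup|\varphi_U-\varphi_{U'}|$, and $\mathcal H(\varepsilon,\mathcal M_m)\le C_m\varepsilon^{-(m-1)}$ for $0<\varepsilon\le1$.*

*Proof.* The first assertion follows from
$$\varphi_U(x)=\inf_{t\in T}\max\{t_1-x_1,\dots,t_{m-1}-x_{m-1},t_m\}.$$
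The second holds because every $t\in T$ has the form $(x,0)+t_m\mathbf 1$ with $x\in[-1,1]^{m-1}$ and $t_m\ge\varphi_U(x)$. The third follows from the bound $C_m\varepsilon^{-(m-1)}$ for the entropy of such Lipschitz functions in the uniform norm ([13]). $\square$

We recall two classical theorems.

**Theorem 2.1** (Hartman and Stampacchia [11]). *Let $C\subseteq\mathbb R^p$ be non-empty, compact and convex, and let $F:C\to\mathbb R^p$ be continuous. Then some $\bar\zeta\in C$ satisfies $F(\bar\zeta)^T(\zeta-\bar\zeta)\ge0$ for all $\zeta\in C$.*

**Theorem 2.2** (John [12]). *Let $Q\subseteq\mathbb R^p$ be a convex body and $B$ the Euclidean unit ball. There are a point $q$ and an invertible matrix $L$ with $q+LB\subseteq Q\subseteq q+pLB$.*

## 3 The entropy of the efficient frontiers

The order of the entropy will be
$$\Psi(\varepsilon)=\Big(\frac{\min\{\beta,1/\varepsilon\}}{\varepsilon}\Big)^{(m-1)/2}.$$

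### 3.1 Formulation of the auxiliary problems

We work with the values of the numerators and the denominators. Let
$$K_1=\{(y,z)\in\mathbb R^m\times\mathbb R^m:\ 0\leqq y\leqq2z,\ z_i\le\kappa z_j\ \ \forall i,j\},\qquad K_0=\{(y,z)\in K_1:\ y\geqq z\}.$$
For a non-zero $\zeta=(y,z)\in K_1$ all $z_i$ are positive, and we write $t=y/z\in[0,2]^m$. In the same way $y',z',t'$ belong to $\zeta'$, and similarly for other decorations.

A closed convex cone $K$ with $K_0\subseteq K\subseteq K_1$ is called *standard*. Its base $\{\zeta\in K:\sum_iz_i=1\}$ is compact, so the set
$$U(K)=\{y/z:\ (y,z)\in K\setminus\{0\}\}+\mathbb R^m_+$$
is closed.

**Lemma 3.1.** *Every $U\in\mathcal F_{m,\kappa}$ equals $U(K)$ for some standard cone $K$.*

*Proof.* Let $K_P$ consist of those $(y,z)\in K_1$ with $y\leqq z$ for which $y\geqq rf(x)$ and $z\leqq rh(x)$ hold for some $x\in\mathcal A$ and $r\ge0$. Since the $f_i$ are convex and the $h_i$ concave, $K_P$ is a convex cone. It contains every $(f(x),h(x))$, and its non-zero elements have ratios in $U\cap[0,1]^m$.

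The non-zero elements of $K_0$ have ratios $\geqq\mathbf 1$, and $\mathbf 1\in U$. Adding such an element to a non-zero element of $K_P$ decreases no ratio. Hence $K=\operatorname{cl}(K_P+K_0)$ has the required properties. $\square$

Until the end of Subsection 3.2 we fix a standard cone $K$ and a number $0<\varepsilon\le1/\beta$. Put
$$\sigma=\sqrt{\varepsilon/\beta},\qquad w(\tau)=\max\{1,e^{\beta\tau}\}\quad(\tau\in\mathbb R).$$
Then $\varepsilon=\beta\sigma^2\le\sigma\le1/\beta$. The function $w$ is non-decreasing, and $\ln w$ is $\beta$-Lipschitz.

**Lemma 3.2.** *Let $\tau,\tau',\xi,\xi'\in\mathbb R$ with $|\xi-\xi'|\le\sigma$. Then $a=w(\tau+\xi)$ and $a'=w(\tau'+\xi')$ satisfy*
$$(a-a')(\tau'-\tau)+\varepsilon|a-a'|\le14\,\varepsilon\min\{a,a'\}.$$

*Proof.* If $|\tau-\tau'|\ge\sigma$, then $a-a'$ is zero or has the sign of $\tau-\tau'$. The left-hand side is then at most $(\varepsilon-\sigma)|a-a'|\le0$. Otherwise
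$$|a-a'|\le(e^{2\beta\sigma}-1)\min\{a,a'\}\le7\beta\sigma\min\{a,a'\},$$
and the left-hand side is at most $2\sigma|a-a'|$. $\square$

Our parameter set is
$$S=\{s\in[-2,m+1]^m:\ \max_is_i=m+1\},$$
a union of $m$ cubes of dimension $m-1$. For $s\in S$ and $\zeta\in K\setminus\{0\}$ let
$$\nu_s(\zeta)=\Big(\sum_{i=1}^mw(t_i+s_i)\,z_i^2\Big)^{1/2}.$$
This function is positively homogeneous. It is also convex, being the Euclidean norm of the vector of non-negative convex functions $\max\{z_i,\ z_ie^{\beta(y_i/z_i+s_i)/2}\}$.

**Lemma 3.3.** *For every $s\in S$ there is $\zeta^s\in K\setminus\{0\}$ with $\nu_s(\zeta^s)=1$ such that*
$$\sum_{i=1}^mz_iz_i^s\big[(w_i^s-1)(t_i-t_i^s)+\varepsilon w_i^s\big]\ \ge\ \varepsilon\rho_s(\zeta)\qquad\forall\zeta\in K\setminus\{0\},\tag{1}$$
*where $w_i^s=w(t_i^s+s_i)$ and $\rho_s(\zeta)=\frac1m\sum_iz_i/z_i^s$. For any choice of these points, $\|s-s'\|\le\sigma$ implies*
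$$z^s\leqq16m\,z^{s'}.\tag{2}$$

*Proof.* For $\zeta'$ in the base of $K$ put $w_i'=w(t_i'+s_i)$ and consider the linear functional
$$\zeta\mapsto\sum_i\big[(w_i'-1)(z_i'y_i-y_i'z_i)+\varepsilon w_i'z_i'z_i\big]-\frac\varepsilon m\,\nu_s(\zeta')^2\sum_i\frac{z_i}{z_i'} .$$
It depends continuously on $\zeta'$ and vanishes at $\zeta=\zeta'$. By Theorem 2.1 there is a $\zeta'$ for which it is non-negative on the base, and hence on $K$. The expression is positively homogeneous in $\zeta'$, so $\zeta^s=\zeta'/\nu_s(\zeta')$ satisfies (1).

Now add (1) for $s$ at $\zeta^{s'}$ to (1) for $s'$ at $\zeta^s$. Using $a+a'=|a-a'|+2\min\{a,a'\}$, Lemma 3.2 and the Cauchy–Schwarz inequality, we get
$$\begin{aligned}\varepsilon\rho_s(\zeta^{s'})+\varepsilon\rho_{s'}(\zeta^s)&\le\sum_iz_i^sz_i^{s'}\big[(w_i^s-w_i^{s'})(t_i^{s'}-t_i^s)+\varepsilon(w_i^s+w_i^{s'})\big]\\&\le16\varepsilon\sum_iz_i^sz_i^{s'}\min\{w_i^s,w_i^{s'}\}\le16\varepsilon\,\nu_s(\zeta^s)\,\nu_{s'}(\zeta^{s'})=16\varepsilon .\end{aligned}$$
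Thus $\rho_{s'}(\zeta^s)\le16$, which gives (2). $\square$

Without the terms containing $\varepsilon$, inequality (1) says that $\zeta^s$ minimizes $\sum_i\lambda_i(y_i-\mu_iz_i)$, where $\mu=t^s$ and $\lambda_i=(w_i^s-1)z_i^s$. This is the linear scalarization of $(P_\mu)$. The additional terms make the denominators stable in the sense of (2), with a constant independent of $\kappa$.

### 3.2 Inclusions between the sets of approximate solutions

We fix the points $\zeta^s$. For $r\in\mathbb R^m$ and $\zeta,\zeta'\in K\setminus\{0\}$ let
$$\Gamma_r(\zeta,\zeta')=\sum_{i=1}^mz_iz_i'\big[(w(t_i+r_i)-1)(t_i'-t_i)-15\varepsilon\,w(t_i+r_i)\big].$$
This expression is positively homogeneous in $\zeta$. It is linear in $\zeta'$, because $z_i't_i'=y_i'$. The set of approximate solutions belonging to $s\in S$ is
$$Q_s=\Big\{\zeta'\in K:\ z'\geqq\tfrac12z^s,\ \ \nu_s(\zeta')\le2,\ \ \Gamma_r(\zeta,\zeta')\le0\ \text{ whenever }\zeta\in K\setminus\{0\},\ \|r-s\|\le\sigma\Big\}.$$
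It is a compact convex subset of $[0,4]^{2m}$.

**Lemma 3.4.** *Let $s\in S$.*

*(a) The point $\zeta^s$ belongs to $Q_s$.*

*(b) Let $b\ge1$ and $\zeta'\in K\setminus\{0\}$. Assume that $\nu_s(\zeta')\le b$, and that $\Gamma_r(\zeta,\zeta')\le b\varepsilon\rho_s(\zeta)$ whenever $\zeta\in K\setminus\{0\}$ and $\|r-s\|\le\sigma$. Then $(b\zeta^s+\zeta')/(b+1)\in Q_s$.*

*(c) The set $Q_s$ contains a ball of radius $c_m\varepsilon\kappa^{-m-4}$.*

*Proof.* Let $\|r-s\|\le\sigma$ and $w_i=w(t_i+r_i)$. By (1),
$$\Gamma_r(\zeta,\zeta^s)+\varepsilon\rho_s(\zeta)\le\sum_iz_iz_i^s\big[(w_i-w_i^s)(t_i^s-t_i)+\varepsilon w_i^s-15\varepsilon w_i\big].$$
Since $w_i^s\le w_i+|w_i-w_i^s|$, every bracket is non-positive by Lemma 3.2. Hence
$$\Gamma_r(\zeta,\zeta^s)\le-\varepsilon\rho_s(\zeta).$$
This proves (a). Together with the linearity of $\Gamma_r(\zeta,\cdot)$ and the convexity of $\nu_s$, it also proves (b).

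For (c), take any $\zeta'$ with $\mathbf 1\leqq z'\leqq2\cdot\mathbf 1$ and $z'\leqq y'\leqq2z'$. These points form a convex body in $K_0$ that depends only on $m$. All values of $w$ that occur are at most $\kappa^{m+4}$, and $z^s\leqq\mathbf 1$. Therefore
$$\Gamma_r(\zeta,\zeta')\le4\kappa^{m+4}\sum_iz_i\le4m\kappa^{m+4}\rho_s(\zeta).$$
So (b) applies to all these $\zeta'$ with $b=4m\kappa^{m+4}/\varepsilon$. $\square$

The next theorem is the main step. Its constant depends neither on $K$, nor on $\kappa$, nor on $\varepsilon$.

**Theorem 3.1.** *There is $b=b(m)\ge1$ such that, for all $s,s'\in S$ with $\|s-s'\|\le\sigma$,*
$$Q_{s'}\subseteq(b+1)Q_s-bQ_s .$$

*Proof.* Let $\zeta'\in Q_{s'}$. By Lemma 3.4(a) and (b), it suffices to verify the assumptions of (b) with a constant $b(m)$. First, $\nu_s(\zeta')\le e^{\beta\sigma/2}\nu_{s'}(\zeta')\le4$.

Let $\|r-s\|\le\sigma$, so that $\|r-s'\|\le2\sigma$, and let $\zeta\in K\setminus\{0\}$. By homogeneity we may assume that $\max_iz_i/z_i'=1$. From $z'\geqq\frac12z^{s'}$ and (2) we then obtain
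$$\rho_s(\zeta)\ge\frac1{32m^2}.\tag{3}$$

We test $\zeta'$ against the point $\bar\zeta=\zeta+\zeta'\in K$. With $d_i=t_i'-\bar t_i$ we have
$$z_i(t_i'-t_i)=\bar z_id_i,\qquad\bar t_i-t_i=\frac{z_i'}{z_i}\,d_i .$$
In particular $\bar t_i-t_i$ has the sign of $d_i$, and $|\bar t_i-t_i|\ge|d_i|$. Put
$$w_i=w(t_i+r_i),\qquad\bar w_i=w(\bar t_i+s_i'),\qquad w_i'=w(t_i'+s_i').$$
By definition $\Gamma_r(\zeta,\zeta')\le\sum_i\bar z_iz_i'(w_i-1)d_i$. Moreover $\Gamma_{s'}(\bar\zeta,\zeta')\le0$, because $\zeta'\in Q_{s'}$. Subtracting the latter expression gives
$$\Gamma_r(\zeta,\zeta')\le\sum_i\bar z_iz_i'A_i,\qquad A_i=(w_i-\bar w_i)d_i+15\varepsilon\bar w_i .$$

We claim that $A_i\le123e^{15}\varepsilon w_i'$. If $|\bar t_i-t_i|\ge2\sigma$, the monotonicity of $w$ gives $(w_i-\bar w_i)d_i\le0$. Otherwise $|d_i|\le2\sigma$ and
$$|w_i-\bar w_i|\le(e^{4\beta\sigma}-1)\bar w_i\le54\beta\sigma\bar w_i .$$
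In both cases $A_i\le123\varepsilon\bar w_i$. This proves the claim when $d_i\ge-15/\beta$ or $\bar w_i=1$, since then $\bar w_i\le e^{15}w_i'$.

In the remaining case $d_i<-15/\beta$ and $\bar t_i+s_i'>0$. Then
$$t_i+r_i\ge\bar t_i+s_i'+\frac{15}\beta-2\sigma\ge\bar t_i+s_i'+\frac{13}\beta ,$$
so $w_i\ge2\bar w_i$. It follows that $A_i\le15(\varepsilon-1/\beta)\bar w_i\le0$, and the claim is proved.

Since $\bar z\leqq2z'$, we conclude that
$$\Gamma_r(\zeta,\zeta')\le246e^{15}\varepsilon\,\nu_{s'}(\zeta')^2\le984e^{15}\varepsilon .$$
In view of (3), we can take $b=32\cdot984\,e^{15}m^2$. $\square$

### 3.3 The entropy bounds

The inclusions of Theorem 3.1 allow us to choose a point in each set $Q_s$ at a bounded cost per set.

**Lemma 3.5.** *Let $a,b\ge1$. Consider all sequences $Q_1,\dots,Q_M$ of convex bodies in $\mathbb R^p$ such that $Q_1\subseteq aB$, $Q_1$ contains a ball of radius $1/a$, and*
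$$Q_j\subseteq(b+1)Q_l-bQ_l\qquad\text{whenever }|j-l|=1 .$$
*There is a list of at most $(Ca)^{2p(p+1)}C^M$ sequences of points, where $C=C(p,b)$, with the following property. For each such sequence of bodies, some $(x_1,\dots,x_M)$ in the list satisfies $x_j\in Q_j$ for all $j$.*

*Proof.* Call an invertible affine map $T$ a *frame* of $Q$ if $T(B)\subseteq Q\subseteq T(4pB)$.

Suppose that $Q\subseteq aB$ contains a ball of radius $1/a$, and take $q,L$ from Theorem 2.2. Their entries are bounded by $a$, and the operator norm of $L^{-1}$ is at most $ap$. Round the entries of $q$ and $L/2$ to multiples of $1/(8ap^2)$, and call the results $\tilde q$ and $\tilde L$. Then the vector $L^{-1}(\tilde q-q)$ and the matrix $L^{-1}\tilde L-\frac12I$ have Euclidean and operator norm, respectively, at most $\frac18$. The map $T(x)=\tilde q+\tilde Lx$ therefore satisfies
$$T(B)\subseteq q+\tfrac34LB,\qquad T(4pB)\supseteq q+\big(\tfrac32p-\tfrac18\big)LB,$$
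so it is a frame of $Q$. Thus a fixed set $\mathcal T(a)$ of at most $(C(p)a)^{2p(p+1)}$ maps contains a frame of every such $Q$.

Now let $T$ be a frame of $Q_j$ and put $Q=T^{-1}(Q_{j+1})$. The assumed inclusions are invariant under affine maps, so
$$Q\subseteq4p(2b+1)B,\qquad B\subseteq(b+1)Q-bQ .$$
If $q,L$ belong to $Q$ as in Theorem 2.2, the second inclusion gives $B\subseteq q+p(2b+1)LB$. Hence $Q$ contains a ball of radius $1/(p(2b+1))$. Consequently $T\circ T'$ is a frame of $Q_{j+1}$ for some $T'\in\mathcal T(4p(2b+1))$.

Frames $T_1,\dots,T_M$ of all the bodies are thus determined by one element of $\mathcal T(a)$ and $M-1$ elements of $\mathcal T(4p(2b+1))$. We take $x_j=T_j(0)$. $\square$

The lower bounds in this section come from the following family of linear fractional problems.

**Lemma 3.6.** *Let $0<\delta\le1/64$. There are $U_0\in\mathcal F_{m,\kappa}$ and at least $c_m\Psi(\delta)$ pairwise disjoint subsets of $U_0\cap(0,1)^m$ with the following properties. Each has volume $v_m\delta/\Psi(\delta)$, where $v_m>0$ depends only on $m$. Removing any collection of them from $U_0$ gives a member of $\mathcal F_{m,\kappa}$. Different collections give sets at distance at least $\delta/(16m^2)$.*

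*Proof.* Put $L=\min\{\beta,1/\delta\}$, $r=\sqrt{\delta/L}$ and $\gamma=1/(16m)$. Then $r\le\frac18$, $Lr\le1$ and $r^{-(m-1)}=\Psi(\delta)$.

Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$. In the ball of radius $\frac18$ about the origin of $\mathbf 1^\perp$ choose at least $(16r)^{-(m-1)}$ points $x_j$ at mutual distance at least $2r$. Let $\chi(x)=(\max\{0,1-|x|^2\})^2$. For a vector $\omega$ of zeros and ones define
$$\psi_\omega(t)=\sum_it_i-\frac m2-\gamma\delta\sum_j\omega_j\,\chi\Big(\frac{\pi t-x_j}r\Big),\qquad T_\omega=\{t\in[0,1]^m:\ \psi_\omega(t)\ge0\}.$$

The gradient of $\chi$ is bounded by $2$ and is $8$-Lipschitz. Hence $|\nabla\psi_\omega-\mathbf 1|\le2\gamma$, and $\nabla\psi_\omega$ is $8\gamma L$-Lipschitz. For all $t,d\in\mathbb R^m$ this gives
$$\psi_\omega(t+d)-\psi_\omega(t)-\nabla\psi_\omega(t)^Td\le4\gamma\min\{L|d|^2,|d|\}\le\tfrac14\min\{L\|d\|^2,\|d\|\}.$$
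On the other hand, $\partial_i\psi_\omega\ge\frac12$ and $d_i(e^{Ld_i}-1)\ge\frac12\min\{Ld_i^2,|d_i|\}$. Therefore
$$\sum_i\partial_i\psi_\omega(t)\,e^{Ld_i}d_i\ge\psi_\omega(t+d)-\psi_\omega(t).\tag{4}$$

Let $\mathcal A=\operatorname{conv}\{(t'e^{Lt'},e^{Lt'}):t'\in T_\omega\}$, $f(y,z)=y$ and $h(y,z)=z$. This problem is $\kappa$-admissible, and $T_\omega\subseteq\Phi(\mathcal A)\subseteq[0,1]^m$. Suppose that a point of $\mathcal A$ had a ratio $t$ with $\psi_\omega(t)<0$. The linear functional
$$(y,z)\mapsto\sum_i\partial_i\psi_\omega(t)e^{-Lt_i}(y_i-t_iz_i)$$
would vanish at this point. By (4) it would be positive at all points generating $\mathcal A$, which is impossible. So $\Phi(\mathcal A)=T_\omega$. As $\psi_\omega$ is increasing, the upper image is
$$U_\omega=\{t\geqq0:\ \min\{t,\mathbf 1\}\in T_\omega\}.$$

The sets
$$G_j=\Big\{t:\ 0\le\sum_it_i-\frac m2<\gamma\delta\,\chi\Big(\frac{\pi t-x_j}r\Big)\Big\}$$
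are disjoint, lie in $(0,1)^m$ and have volume $v_m\delta r^{m-1}$. Moreover $U_\omega=U_0\setminus\bigcup_{\omega_j=1}G_j$. Finally, $G_j$ contains $x_j+(\frac12+\tau)\mathbf 1$ for $0\le\tau<\gamma\delta/m$, which gives the bound on the distances. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $m\ge2$ and $\kappa\ge3$. Then*
$$c_m\Big(\frac{\min\{\ln\kappa,1/\varepsilon\}}{\varepsilon}\Big)^{\frac{m-1}2}\le\mathcal H(\varepsilon,\mathcal F_{m,\kappa})\le C_m\Big(\frac{\min\{\ln\kappa,1/\varepsilon\}}{\varepsilon}\Big)^{\frac{m-1}2}.$$
*The upper bound holds for $0<\varepsilon\le1$, and the lower bound for $0<\varepsilon\le2^{-11}m^{-2}$.*

*Proof.* For the lower bound apply Lemma 3.6 with $\delta=32m^2\varepsilon$. It gives at least $2^{c_m\Psi(\varepsilon)}$ members of $\mathcal F_{m,\kappa}$ at mutual distance at least $2\varepsilon$.

For $\varepsilon>1/\beta$ the upper bound follows from Lemma 2.1. After rescaling $\varepsilon$, it remains to prove that
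$$\mathcal H(30\varepsilon,\mathcal F_{m,\kappa})\le C_m\sigma^{-(m-1)}\qquad\text{for }0<\varepsilon\le1/\beta .$$

On each of the $m$ cubes forming $S$ take a regular grid of mesh at most $\sigma$ with at most $C_m\sigma^{-(m-1)}$ points. Order its points so that consecutive ones are neighbours in the grid. For every standard cone $K$ we obtain $m$ sequences of convex bodies $Q_s=Q_s(K)$. By Lemma 3.4(c) and Theorem 3.1, they satisfy the assumptions of Lemma 3.5 with $p=2m$, $b=b(m)$ and $a=C_m\kappa^{m+4}/\varepsilon$.

Choose the corresponding $m$ sequences of points from the list and call them the *code* of $K$. The logarithm of the number of codes is at most
$$C_m\big(\beta+\ln(1/\varepsilon)+\sigma^{-(m-1)}\big)\le C_m\sigma^{-(m-1)},$$
because $\beta\le1/\sigma$ and $\ln(1/\varepsilon)\le2/\sigma$. By Lemma 3.1 and symmetry, it suffices to show that
$$U(K)+30\varepsilon\mathbf 1\subseteq U(K')$$
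whenever $K$ and $K'$ have the same code.

Let $\zeta\in K\setminus\{0\}$ and assume that $\mu=t+30\varepsilon\mathbf 1\notin U(K')$. The image of the base of $K'$ under $(y',z')\mapsto y'-\mu z'$ is compact, convex and disjoint from $-\mathbb R^m_+$. By separation there is $\lambda\in\mathbb R^m_+\setminus\{0\}$ with
$$\sum_i\lambda_iz_i'(t_i'-t_i-30\varepsilon)>0\qquad\forall\zeta'\in K'\setminus\{0\}.\tag{5}$$

Define $r_i=\beta^{-1}\ln(1+\lambda_i/z_i)-t_i\ge-2$. By continuity we can multiply $\lambda$ by a positive number so that $\max_ir_i=m+1$. Then $r\in S$, and the numbers $w_i=w(t_i+r_i)$ satisfy $(w_i-1)z_i=\lambda_i$.

Take a grid point $s$ with $\|r-s\|\le\sigma$. The common code provides a point $\zeta'\in Q_s(K)\cap Q_s(K')$. In particular $\zeta'\in K'\setminus\{0\}$ and $\Gamma_r(\zeta,\zeta')\le0$.

If $r_j=m+1$, then $w_j-1\ge\kappa^{m+1}-1\ge m\kappa^2$. Hence
$$\sum_iz_iz_i'\le m\kappa^2z_jz_j'\le\lambda_jz_j',$$
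and so $\sum_iw_iz_iz_i'\le2\sum_i\lambda_iz_i'$. It follows that
$$0\ge\Gamma_r(\zeta,\zeta')\ge\sum_i\lambda_iz_i'(t_i'-t_i-30\varepsilon),$$
which contradicts (5). $\square$

### 3.4 Estimation from observed ratios

Fix $0<p_0\le2^{-m}$. Let $U\in\mathcal F_{m,\kappa}$ be unknown and put $W=U\cap[0,2]^m$. We observe $N$ independent points with a common unknown density, which vanishes outside $W$ and is at least $p_0$ on $W$. The minimax risk is
$$R_N=\inf_{\widehat W}\ \sup\ \mathbb E\operatorname{vol}(\widehat W\triangle W).$$
The supremum runs over all such sets and densities. The infimum runs over all estimators, which may depend on $\kappa$.

The passage from entropy to risk follows a standard pattern (compare [17]). We make no claim about the computational cost of the estimator.

**Theorem 3.3.** *Let $m\ge2$, $\kappa\ge3$, $N\ge1$ and*
$$\delta_N=\min\Big\{N^{-\frac1m},\ (\ln\kappa)^{\frac{m-1}{m+1}}N^{-\frac2{m+1}}\Big\}.$$
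*Then $c_m\delta_N\le R_N\le C_m\delta_N/p_0$.*

*Proof.* Note that $\delta_N\le1$ and $\Psi(\delta_N)=N\delta_N\ge1$.

For the upper bound let $\varepsilon=\delta_N$ and $\mathcal H=\mathcal H(\varepsilon,\mathcal F_{m,\kappa})$. Choose one set $U_j$ from each member of an optimal cover and put $W_j=(U_j-\varepsilon\mathbf 1)\cap[0,2]^m$. For some $j$ we have $U\subseteq U_j-\varepsilon\mathbf 1\subseteq U-2\varepsilon\mathbf 1$. For this $j$ we get $W\subseteq W_j$, and integration along lines parallel to $\mathbf 1$ gives $\operatorname{vol}W_j\le\operatorname{vol}W+C_m\varepsilon$.

Let $\widehat W$ be the first set of least volume among those $W_j$ that contain all observations. Then
$$\operatorname{vol}(\widehat W\triangle W)=2\operatorname{vol}(W\setminus\widehat W)+\operatorname{vol}\widehat W-\operatorname{vol}W\le2\operatorname{vol}(W\setminus\widehat W)+C_m\varepsilon .$$
By the union bound, $\operatorname{vol}(W\setminus\widehat W)>x$ has probability at most $e^{\mathcal H-p_0Nx}$. The expectation of this volume is therefore at most $(\mathcal H+1)/(p_0N)$. Theorem 3.2 now gives the upper bound.

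For the lower bound apply Lemma 3.6 with $\delta=c\,\delta_N$. The removable sets $G_j$ have volume $v\le v_mc/N$, and we choose $c=c(m)\le1/64$ so that $Nv\le\frac12$. Consider the uniform distributions on the sets $U_\omega\cap[0,2]^m$, each of which contains $[1,2]^m$. If two vectors $\omega$ differ in one entry, the laws of the samples have total variation distance at most $Nv\le\frac12$.

The error made on $G_j$ is $\operatorname{vol}(G_j\setminus\widehat W)$ if $\omega_j=0$ and $\operatorname{vol}(G_j\cap\widehat W)$ if $\omega_j=1$. These two numbers add up to $v$. Averaged over $\omega$, the expected error on $G_j$ is therefore at least $v/4$. Summing over $j$ gives $R_N\ge c_m\delta_N$. $\square$

## 4 Comparison with generalized fractional problems

A maximum of convex objectives is again convex, so this operation creates no new convex frontiers. We show that for ratios it changes the entropy exponent.

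Let $k\ge1$. For a $\kappa$-admissible problem with $m=k+1$ ratios consider the bicriteria problem
$$(P^k)\qquad\operatorname*{v-min}_{x\in\mathcal A}\ \Big(\max_{1\le i\le k}\Phi_i(x),\ \Phi_m(x)\Big)^T .$$
Its upper image is the plane section $V=\{(a,b):(a,\dots,a,b)\in U\}$ of the upper image $U$ of $(P)$. We denote the family of these sets by $\mathcal G_{k,\kappa}$. Repeating a ratio shows that
$$\mathcal F_{2,\kappa}=\mathcal G_{1,\kappa}\subseteq\mathcal G_{2,\kappa}\subseteq\dots\subseteq\mathcal M_2 .$$
In this section the constants $c$ and $C$ may depend on $k$, $\kappa$ and the exponents involved, but not on $\varepsilon$.

### 4.1 An upper bound

**Theorem 4.1.** *For $k\ge1$, $\kappa\ge3$ and $0<\varepsilon\le\frac12$,*
$$\mathcal H(\varepsilon,\mathcal G_{k,\kappa})\le C\varepsilon^{-2k/(2k+1)}\ln(1/\varepsilon).$$

*Proof.* Let $V$ be the section of $U=U(K)$. For $u\in[-1,1]$ put
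$$b(u)=\varphi_V(u),\qquad a(u)=u+b(u),\qquad t(u)=(a(u),\dots,a(u),b(u)).$$
Since $t(u)\in U(K)$, there is $(y,z(u))\in K$ with $y\leqq t(u)z(u)$ and $\min_iz_i(u)=1$. Put $\zeta(u)=(t(u)z(u),z(u))$.

No ratio of $K$ is smaller than $t(u)$ in every component. By separation there is $\lambda(u)$ in the unit simplex such that
$$\ell_u(y,z)=\sum_i\lambda_i(u)\,(y_i-t_i(u)z_i)$$
is non-negative on $K$. In particular $\ell_u(\zeta(v))\ge0$ for all $u,v$. Define
$$P(u,v)=\sum_{i\le k}\lambda_i(u)z_i(v),\qquad R(u,v)=\lambda_m(u)z_m(v),$$
$$\Omega(u,v)=P(u,v)R(v,u)-P(v,u)R(u,v).$$
We have $\ell_u(\zeta(v))=P(u,v)(a(v)-a(u))+R(u,v)(b(v)-b(u))$. Expanding the right-hand side below therefore gives
$$(v-u)\,\Omega(u,v)=\ell_u(\zeta(v))\,(P+R)(v,u)+\ell_v(\zeta(u))\,(P+R)(u,v).$$
As $P+R\ge1$, we obtain
$$(v-u)\,\Omega(u,v)\ge\ell_u(\zeta(v))+\ell_v(\zeta(u))\ge0.\tag{6}$$

Take a grid in $[-1,1]$ of mesh at most $\varepsilon$ with at most $C/\varepsilon$ points. Split it from left to right into maximal blocks on which $\ell_u(\zeta(v))\le\varepsilon$ for all $u,v$. Every block $j$ except the last contains a point $u_j$ with
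$$(v_j-u_j)\,\Omega(u_j,v_j)>\varepsilon,$$
where $v_j$ is the first point of the next block.

Let $\tau=\varepsilon^{2k/(2k+1)}$. At most $2/\tau$ indices satisfy $v_j-u_j>\tau$. For any other index $j$ we have $\Omega(v_j,u_j)<-\varepsilon/\tau$, while $\Omega(v_j,u_l)\ge0$ for $l>j$ by (6). Now $\Omega(v_j,u)$ is a Lipschitz function of $(\lambda(u),z(u))$, with a constant depending only on $k$ and $\kappa$. So the points $(\lambda(u_j),z(u_j))$ belonging to these indices have mutual distance at least $c\varepsilon/\tau$. They lie in a fixed finite union of polytopes of dimension $2k$. The number of blocks is therefore at most
$$1+2/\tau+C(\tau/\varepsilon)^{2k}\le C/\tau .$$

In each block choose, among the vectors $\zeta(u)$, a basis of their span with maximal volume. By Cramer's rule, every $\zeta(u)$ of the block is a combination of this basis with coefficients in $[-1,1]$. Record the blocks and the basis vectors, rounded to multiples of $\varepsilon$. The logarithm of the number of possible records is at most $C\tau^{-1}\ln(1/\varepsilon)$.

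Suppose that $V$ and $V'$ have the same record, and let $u$ be a grid point. On the basis vectors chosen for $V$ in the block of $u$ we have $|\ell_u|\le\varepsilon$. Hence $|\ell_u|\le C\varepsilon$ on those chosen for $V'$, and so $|\ell_u(\zeta'(u))|\le C\varepsilon$. Since
$$\ell_u(\zeta'(u))=(b'(u)-b(u))\sum_i\lambda_i(u)z_i'(u)$$
and the sum is at least $1$, we get $|b'(u)-b(u)|\le C\varepsilon$. Lemma 2.1 gives $\operatorname{dist}(V,V')\le C\varepsilon$, and rescaling $\varepsilon$ completes the proof. $\square$

### 4.2 Lower bounds

We need curves with a special order property. Let $0<\alpha<1$. We call functions $X,Y:[0,1]\to\mathbb R^J$ and $Z:[0,1]\to\mathbb R$ an *$\alpha$-triple of size $J$* if they are Hölder continuous with exponent $\alpha/2$ and
$$D(u,v)=Z(v)-Z(u)+X(u)^T(Y(v)-Y(u))$$
satisfies, for some $c>0$,
$$(v-u)\,D(u,v)\ge c\,|v-u|^{1+\alpha}\qquad\forall u,v\in[0,1].$$

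Such triples are closely related to vertical curves in the Heisenberg group, for which Antonelli and Young ([1]) constructed fractal examples. We give a direct construction. It distributes the scales over residue classes, as in Assouad's embedding ([4]). The function $Z$ plays the role of the area term of a rough path ([16]).

**Lemma 4.1.** *(a) For some $\alpha\in(0,1)$ there is an $\alpha$-triple of size $1$.*

*(b) For every $\alpha\in(0,1)$ there is an $\alpha$-triple of some finite size.*

*Proof.* Fix $q>1$, an integer $p\ge1$, a residue class modulo $p$ and a phase $\phi$. Put
$$r_j=q^{-j\alpha/2},\qquad x_j(u)=r_j\cos(q^ju+\phi),\qquad y_j(u)=r_j\sin(q^ju+\phi).$$
With $j,l\ge0$ running through the residue class, define
$$X=\sum_jx_j,\qquad Y=\sum_jy_j,\qquad Z=-\frac12\sum_jx_jy_j-\sum_{j<l}x_jy_l .$$
Write $\Delta$ for the increment from $u$ to $v$. Then
$$D(u,v)=\sum_j\big[x_j(u)\Delta y_j-\tfrac12\Delta(x_jy_j)\big]+\sum_{j<l}\big[x_l(u)\Delta y_j-y_l(v)\Delta x_j\big].$$

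For $u\ne v$ and $j\in\mathbb Z$ let $\eta_j=q^j|v-u|$, so that $r_j^2=|v-u|^\alpha\eta_j^{-\alpha}$. The $j$-th term of the first sum equals
$$\tfrac12r_j^2\big[\operatorname{sgn}(v-u)\sin\eta_j+(1-\cos\eta_j)\sin(q^j(u+v)+2\phi)\big].\tag{7}$$
The second sum has modulus at most
$$2\varrho\sum_jr_j^2\min\{2,\eta_j\},\qquad\varrho=(q^{p\alpha/2}-1)^{-1}.\tag{8}$$
Summing geometric series shows that $X$ and $Y$ are Hölder continuous with exponent $\alpha/2$, and that $|D(u,v)|\le C|v-u|^\alpha$. Hence $Z$ is Hölder continuous with exponent $\alpha/2$ as well.

In both parts we finally add to $Z$ the linear function $u\mapsto u\sum_{j<0}q^{j(1-\alpha)}$, where the sum runs over all negative integers. This increases $\operatorname{sgn}(v-u)D(u,v)$ by $\sum_{j<0}r_j^2\eta_j$.

(a) Take $p=1$, $\phi=0$, $q=17^4$ and $\alpha\ge\frac12$, so that $\varrho\le\frac1{16}$. The function
$$\tfrac12\sin\eta-\tfrac12(1-\cos\eta)-\tfrac18\min\{2,\eta\}$$
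is at least $\eta/4$ for $0\le\eta\le\frac14$, and at least $-2$ for all $\eta\ge0$. With sums over $j\in\mathbb Z$, (7) and (8) give
$$\frac{\operatorname{sgn}(v-u)D(u,v)}{|v-u|^\alpha}\ge\frac14\sum_{\eta_j\le1/4}\eta_j^{1-\alpha}-2\sum_{\eta_j>1/4}\eta_j^{-\alpha}\ge\frac{(4q)^{\alpha-1}}{4(1-q^{\alpha-1})}-10 .$$
The right-hand side is positive when $\alpha$ is close enough to $1$.

(b) Use all $p$ residue classes and both phases $\phi=0,\pi/2$ as the $J=2p$ components of $X$ and $Y$, and add up the corresponding functions $Z$. The terms of (7) that contain $\phi$ cancel, and therefore
$$\frac{\operatorname{sgn}(v-u)D(u,v)}{|v-u|^\alpha}\ge\sum_{j\in\mathbb Z}\eta_j^{-\alpha}\sin\eta_j-4\varrho\sum_{j\in\mathbb Z}\eta_j^{-\alpha}\min\{2,\eta_j\}.$$
Multiplied by $\ln q$, the first sum is a Riemann sum of mesh $\ln q$ for $x\mapsto e^{-\alpha x}\sin(e^x)$. This function is continuous and decays exponentially at both ends. As $q\downarrow1$, the Riemann sums thus converge uniformly in $u,v$ to
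$$\int_0^\infty\eta^{-1-\alpha}\sin\eta\,d\eta ,$$
which is positive because $\eta^{-1-\alpha}$ is decreasing. Fix $q$ such that the first sum has a positive lower bound. The second sum is then bounded uniformly in $u,v$, and $\varrho\to0$ as $p\to\infty$. A large $p$ gives the assertion. $\square$

**Theorem 4.2.** *Let $\kappa\ge3$. The inequality $\mathcal H(\varepsilon,\mathcal G_{k,\kappa})\ge c\,\varepsilon^{-\gamma}$ holds for all sufficiently small $\varepsilon$ in each of the following cases:*

*(a) $k\ge2$, and $\gamma>\frac12$ is a suitable absolute constant;*

*(b) $\gamma<1$ is arbitrary, and $k\ge k_0(\gamma)$.*

*Problems with linear data on a simplex suffice for these bounds.*

*Proof.* By Lemma 4.1 it is enough to show that an $\alpha$-triple of size $k-1$ yields the bound with $\gamma=1/(1+\alpha)$.

Multiplying $X$ and $Z$ by a small positive number, we may assume that $|X_i|\le k^{-2}$. For $i<k$ put
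$$n_i=\frac1k+X_i,\qquad n_k=\frac1k-\sum_{i<k}X_i,\qquad a_k=Z-\frac1k\sum_{i<k}Y_i,\qquad a_i=a_k+Y_i .$$
Then $n_i\ge0$, $\sum_{i\le k}n_i=1$ and
$$\sum_{i\le k}n_i(u)\,(a_i(v)-a_i(u))=D(u,v).$$
After adding a constant to $Z$, all $a_i$ are non-negative.

Let $z_i=e^{\delta a_i}$ and $\lambda_i=n_i/z_i$. By Taylor's formula and the Hölder continuity of the $a_i$,
$$\sum_{i\le k}\lambda_i(u)z_i(v)-1=\delta D(u,v)+O(\delta^2|v-u|^\alpha).$$
We fix $\delta>0$ so small that $1\le z_i\le\kappa$ and, for some $c_1>0$,
$$(v-u)\Big(\sum_{i\le k}\lambda_i(u)z_i(v)-1\Big)\ge c_1|v-u|^{1+\alpha}.\tag{9}$$

For a non-empty set $I\subseteq\{0,\frac1M,\dots,1\}$ let $\mathcal A$ be the unit simplex with vertices indexed by $I$. Define linear functions by their values at the vertex $v$:
$$h_i=z_i(v),\quad f_i=v\,z_i(v)\quad(i\le k),\qquad h_m=1,\quad f_m=1-v .$$
This problem is $\kappa$-admissible. Let $V_I$ be the upper image of the corresponding problem $(P^k)$. If $u\in I$, then $(u,1-u)\in V_I$.

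If $u$ is a grid point outside $I$, then (9) shows that
$$\sum_{i\le k}\lambda_i(u)(f_i-uh_i)+f_m-(1-u)\ge c_1M^{-1-\alpha}$$
at every vertex, and hence on $\mathcal A$. At a point whose two objective values are at most $u+\tau$ and $1-u+\tau$, with $\tau\ge0$, the left-hand side is at most $(\kappa+1)\tau$.

So there are at least $2^M$ sets $V_I$, with mutual distance at least $c_1M^{-1-\alpha}/(\kappa+1)$. Taking $M$ of order $\varepsilon^{-1/(1+\alpha)}$ completes the proof. $\square$

To summarize the comparison, fix $\kappa\ge3$ and define the entropy exponents
$$\gamma_k=\limsup_{\varepsilon\downarrow0}\frac{\ln\mathcal H(\varepsilon,\mathcal G_{k,\kappa})}{\ln(1/\varepsilon)} .$$
Theorems 3.2, 4.1 and 4.2 give
$$\frac12=\gamma_1<\gamma_2\le\gamma_3\le\cdots,\qquad\gamma_k\le\frac{2k}{2k+1},\qquad\lim_{k\to\infty}\gamma_k=1 .$$
Thus, for fixed $\kappa$, fractional problems have the entropy exponent of convex problems for every number of objectives. The generalized problems $(P^k)$ with $k\ge2$ lie strictly between convex and arbitrary bicriteria problems.
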